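# Convergence Rates of the (μ, λ) Evolutionary Algorithm for Strongly Convex Functions: In Fixed Dimension, Subpolynomial Populations Can Overcome the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary algorithms (EAs) with isotropic mutations are expected to slow down in proportion to the condition number $Q$ of the objective function. This work shows that, in every fixed dimension $n\ge 2$, this need not happen to the $(\mu,\lambda)$–EA with Gaussian mutations, truncation selection, and a single step size shared by the population. Three results are proved. First, for every $\epsilon>0$ and all sufficiently large $Q$, at most $Q^\epsilon$ offspring per generation suffice for almost sure convergence with rate at most $Q^{-\delta(n,\epsilon)}<1$ on every $(K,Q)$–strongly convex function. The only feedback used by the step size rule is the length of gradients. Second, if the rule may also read the widths of the population, then $Q^{o(1)}$ offspring give a rate of at most $1/e$ in mean. Third, the other classical selection schemes are slow on a quadratic function under every step size rule. With one parent or averaged parents the rate in mean is at least $1-O(\lambda^{2/(n-1)}/Q)$ for $n\ge3$, and an elitist population can need $\Omega(\sqrt Q/\lambda^{1/(n-1)})$ generations to halve the error. The two fast rules are built for the purpose and know $K$ and $Q$. Their constants deteriorate very quickly with $n$.

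## 1 Introduction

An evolutionary algorithm (EA) maintains several candidate solutions, perturbs them at random, and keeps the better ones. The population is what separates it from random local search, so one would like to know what the population can contribute. Strongly convex functions are a severe test. They offer no local optima to escape from and no noise to average out, and in fixed dimension their only difficulty is the condition number $Q$.

Rudolph (1997) proved that the $(1,\lambda)$–EA converges geometrically on this class if its mutations are uniform on a sphere whose radius is proportional to the length of the gradient. His bound on the convergence rate, the factor by which the error shrinks per generation, is $1-M^2/Q^2$, where $M<1$ depends on $\lambda$ and on the dimension $n$. He closed by observing that a bound of the same form holds for the $(\mu,\lambda)$–EA. That bound gains nothing from the presence of several parents, and it exceeds $1-1/Q^2$ for all population sizes.

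Later work improved the dependence on $Q$ and treated practical step size rules. Jägersküpper (2006) showed that the running time of the $(1+1)$–EA with the $1/5$ rule is proportional to $Q$ on certain quadratic functions. Morinaga et al. (2024) obtained the rate $\exp(-\Omega(1/(nQ)))$ on strongly convex functions, and He (2026) proved a corresponding bound under the Polyak–Łojasiewicz condition. Touré, Auger, and Hansen (2023) and Gissler (2026) analyzed geometric convergence for strategies that average their parents.

Keeping the parents separate is known to help in the presence of noise (Arnold and Beyer 2003) or local optima (Dang, Eremeev, and Lehre 2021). On simple landscapes the bounds for elitist populations deteriorate as $\mu$ grows (Jägersküpper and Witt 2005; Lengler and Ravi 2026). The accepted remedy for ill-conditioning is to give up isotropy and learn a covariance matrix (Hansen and Ostermeier 2001).

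It is shown here that in fixed dimension the parent population can itself be the remedy. Mutations are isotropic and Gaussian, every parent has the same number of offspring, and the best $\mu$ offspring survive. There is no recombination and no archive. Only one number per generation is controlled, namely the common step size. The results are as follows, where $n\ge2$ is fixed, $Q$ is large, and the convexity constants are known.

First, for any $\epsilon>0$, at most $Q^\epsilon$ offspring give an almost sure rate of at most $Q^{-\delta}$ with $\delta=\delta(n,\epsilon)>0$. As in Rudolph's setting, the step size rule learns nothing about the run except gradient lengths (Theorem 3). Second, a rule that also reads the widths of the population attains a rate of at most $1/e$ in mean with $\exp(O((\log Q)^{1-2^{-n}}))$ offspring (Theorem 2). Third, such speed requires both separate parents and non-elitist selection. For $n\ge3$, a single or averaged parent needs $\Omega(Q^{(n-1)/2})$ offspring to keep the rate in mean away from 1. An elitist population can need as many to halve the error in a bounded number of generations (Theorem 4).

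Several ideas have predecessors. A recursive interleaving of long and short steps was used by Kelner et al. (2022) for gradient descent on sums of non-interacting functions. Nested evolution strategies (Rechenberg 1994) postpone the comparison of families by isolating them, whereas here all individuals compete in every generation. The principle that a finite population follows its expected behavior when expected progenies are not too unequal goes back to Aldous and Vazirani (1994). The handicap of elitism on ridges was observed by Oyman, Beyer, and Schwefel (1998). The main new step is a bound on the expected progeny of an individual under the thresholds that truncation selection itself produces, with no symmetry assumed of the level sets.

Section 2 defines the step size rules. Section 3 proves the bound on the progeny, and section 4 derives the convergence rates. The lower bounds follow in section 5, and section 6 discusses the limits of the results.

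## 2 The Algorithm and Its Step Sizes

Throughout, $n\ge2$ is fixed and $B$ is the closed unit ball of $\mathbb R^n$. The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change between occurrences.

**DEFINITION 1**
A differentiable function $f:\mathbb R^n\to\mathbb R$ is *$(K,Q)$–strongly convex* if, with $L=KQ\ge K>0$,
$$K\|x-y\|^2/2\;\le\; f(x)-f(y)-\nabla f(y)'(x-y)\;\le\; L\|x-y\|^2/2$$
for all $x,y\in\mathbb R^n$. □

The algorithms commute with translations, so it is assumed that $\min f=f(0)=0$. Then the standard inequalities
$$K\|x\|^2/2\le f(x)\le L\|x\|^2/2,\qquad K\|x\|\le\|\nabla f(x)\|\le\sqrt{2Lf(x)}\le L\|x\| \tag{1}$$
hold.

**DEFINITION 2**
In a generation of the *$(\mu,\lambda)$–EA* with $\lambda=m\mu$ and step size $\sigma$, each of the $\mu$ parents $x$ has $m$ offspring $x+\sigma U$, where the mutation vectors $U$ are independent and standard normal. The best $\mu$ offspring become the new parents. Let $Z_k$ be the least value of $f$ among the parents after $k$ generations. The EA converges with *rate at most* $\gamma$ in mean (in probability, with probability 1) if $q^kZ_k\to0$ in that sense whenever $0<q<1/\gamma$. □

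**DEFINITION 3**
For $i=1,\dots,n$, the *width* $w_i(X)$ of a compact set $X\subset\mathbb R^n$ is the least $r$ such that $X$ lies within distance $r$ of an affine subspace of dimension $i-1$. □

Thus $w_1\ge\dots\ge w_n$, and $w_1$ is the circumradius. Widths are monotone under inclusion, homogeneous, and unchanged by translation or by passing to the convex hull. They satisfy $s\le w_i(X+sB)\le w_i(X)+s$. By the theorem of John (1948), every convex body $E$ has an affine image between $B$ and $nB$. The widths of an ellipsoid are its semi-axes, so
$$c\prod_{i=1}^n w_i(E)\;\le\;\operatorname{vol}(E)\;\le\; C\prod_{i=1}^n w_i(E). \tag{2}$$

Put $\Lambda=\log Q$ and $\beta=2\Lambda$, and choose an integer $D\ge2$ with $D^{2^n}\le\Lambda$. The parameters of the algorithm are
$$G=Q^{1/D},\qquad N_i=D^{2^{n-i}-1},\qquad A_i=G^{1/N_i},\qquad m=\lceil G^{2n^3}\rceil,\qquad \mu=\lceil G^{4n^4}\rceil .$$
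Hence $\lambda\le Q^{6n^4/D}$, $N_n=1$, and $N_{i-1}=DN_i^2$. With $N=N_1$ one has $4\le DN\le\sqrt\Lambda$, and therefore
$$e^{\sqrt\Lambda}\le A_1\le Q^{1/4},\qquad A_1\le\dots\le A_n=G=A_1^N. \tag{3}$$
In sections 2–4, $Q$ exceeds a sufficiently large constant $Q_0(n)$. By (3), any quantity $C\beta^C$ is then at most $A_1$, and its $N$th power is at most $G$. These two facts are used without further mention.

**DEFINITION 4**
A *stage* with radius $\rho$ sets $r_1=\dots=r_n=\rho$ and proceeds as follows.

1. Run one generation with step size $r_n$. Let $P$ be the new parent population.
2. Choose an index $i$. Under the *measuring rule*, $i$ is the least index with $w_i(P)\le r_i/A_i$, and $i=n+1$ if there is none. Under the *guessing rule*, $i$ is drawn uniformly from $\{1,\dots,n\}$, independently of everything else.
3. If $2\le i\le n$ and $r_i/A_i>\rho/Q$, give all of $r_i,\dots,r_n$ the value $r_i/A_i$ and return to step 1. Otherwise stop.

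The first generation of a stage has *level* 1. The level of every later generation is the index $i$ chosen just before it.

A *cycle* with radius $\rho$ consists of $J=6DN$ stages with radii $\rho,\ \rho A_1^{-1/2},\ \rho A_1^{-1},\dots$ The EA runs cycles with radii
$$\rho_0=g_0,\qquad \rho_{j+1}=\min\{(1+W_j)\,\rho_j,\;g_{j+1}\}.$$
Here $g_j$ is the largest value of $\|\nabla f\|/K$ among the parents at the start of cycle $j$. The number $W_j$ is the sum, over the generations of cycle $j$, of the largest norm of a mutation vector drawn in that generation. □

The trivial case $g_0=0$ is excluded. Within a stage one always has $\rho=r_1\ge\dots\ge r_n>\rho/Q$.

To see the idea, consider a narrow valley. A long step scatters the population along the valley but also throws it high up the walls. Shorter steps bring it down again. During the descent, families at different places along the valley are about equally fit, so many of them survive until selection can see the slope of the floor. A direction of intermediate steepness must be scattered anew whenever selection has narrowed it, which is the purpose of the levels.

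**LEMMA 1**
Within a stage, a string of consecutive generations in which all but the first have level greater than $h$ has length at most $N_h$. In particular, a stage has at most $N$ generations.

PROOF:
The case $h=n$ is trivial. Suppose the claim holds for some $h\ge2$, and consider a string in which all generations but the first have level at least $h$. Each of these later generations divides $r_h$ by $A_h$ if its level is $h$, and leaves $r_h$ unchanged otherwise. Since $\rho\ge r_h>\rho/Q$ and $A_h^{DN_h}=Q$, there are fewer than $DN_h$ divisions. They cut the string into at most $DN_h$ pieces of length at most $N_h$. Finally, $DN_h^2=N_{h-1}$. □

## 3 Bounds on the Growth of a Family

This section is deterministic. It treats the selection thresholds as given and measures families by volumes in the space of paths.

**DEFINITION 5**
A *history* of length $k$ consists of levels $e_1,\dots,e_k$ that can occur in the first $k$ generations of a stage with radius $\rho$, together with thresholds $t_1,\dots,t_k>0$. The levels determine the values $r_p^{(l)}$ in force during generation $l$ and the step sizes $\sigma_l=r_n^{(l)}$. Put
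$$S_0=\{0\},\qquad M_l=S_{l-1}+\sigma_lB,\qquad S_l=M_l\cap\{f\le t_l\}.$$
For $j<k$ and $x_j\in S_j$, let $\Gamma_{j,k}(x_j)$ be the set of paths $(x_{j+1},\dots,x_k)$ with $\|x_l-x_{l-1}\|\le\sigma_l$ and $f(x_l)\le t_l$ for $j<l\le k$. Write $\Gamma_k=\Gamma_{0,k}(0)$ and
$$v_{j,k}=\sup_{x\in S_j}\operatorname{vol}(\Gamma_{j,k}(x))\prod_{l=j+1}^k\frac{m}{\operatorname{vol}(\sigma_lB)},\qquad v_{k,k}=1. \qquad\square$$

For $k\ge1$ the sets $S_k$ and $\Gamma_k$ are convex bodies containing the origin, and $S_k$ is the set of end points of the paths in $\Gamma_k$. If mutations were uniform in balls, $v_{j,k}$ would be the largest expected number of surviving descendants of a point of $S_j$. Fubini's theorem gives
$$v_{j,k}\le v_{j,l}\,v_{l,k}\quad(j\le l\le k),\qquad v_{l-1,l}\le m. \tag{4}$$

**DEFINITION 6**
A history of length $k$ is *regular* with next index $e_{k+1}\in\{1,\dots,n+1\}$ if for $l=1,\dots,k$:

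- (R1) $\;1/G\le v_{0,l}\le G$;
- (R2) $\;w_p(S_l)\ge r_p^{(l)}/(\beta A_p)$ for all $p<e_{l+1}$;
- (R3) $\;w_p(S_l)\le\beta\,r_p^{(l)}/A_p$ for $p=e_{l+1}$, provided that $e_{l+1}\le n$.

A history of length $k$ is *admissible* if $k=1$, or if its first $k-1$ generations form a regular history with next index $e_k$. □

Every regular history satisfies
$$w_p(M_l)\le2\beta\,r_p^{(l)}\qquad(1\le p\le n,\ 1\le l\le k). \tag{5}$$
Indeed, let $a\le l$ be the last generation of level at most $p$. Then $r_p^{(l)}=\sigma_a$, and none of $\sigma_a,\dots,\sigma_l$ exceeds $\sigma_a$. Hence $M_l\subset S_{a-1}+N\sigma_aB$. Moreover $w_p(S_{a-1})\le w_{e_a}(S_{a-1})\le\beta\sigma_a$, by (R3) if $a>1$ and trivially if $a=1$. Since $N\le\beta$, inequality (5) follows.

**LEMMA 2**
If $E\subset F$ are convex bodies in $\mathbb R^n$, then $E$ contains a translate of $c\,\dfrac{\operatorname{vol}(E)}{\operatorname{vol}(F)}\,(F-F)$.

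PROOF:
The claim is affinely invariant, so assume $B\subset E\subset nB$. If $0\ne x\in F$, then $F$ contains the cone with apex $x$ over $B\cap x^\perp$. Thus $\|x\|\le C\operatorname{vol}(F)\le C\operatorname{vol}(F)/\operatorname{vol}(E)$, and the stated multiple of $F-F$ lies in $B$. □

The next lemma shows that a shrunken copy of the entire past can be continued into the future. The shrinking factor does not depend on how far the thin directions are squeezed later on.

**LEMMA 3**
In a regular history of length $k$, let $1\le a<k$ and $e_{a+1}=h+1$. Suppose that $e_l\ge h+1$ for $a<l\le k+1$. Then the projection of $\Gamma_k$ onto its first $a$ points contains a translate of $\frac13A_h^{-n}\,\Gamma_a$.

PROOF:
Write $s=\sigma_{a+1}$ and $r_p=r_p^{(a+1)}$, so that $r_p=s$ for $p>h$. During generations $a+1,\dots,k$ the values $r_1,\dots,r_h$ remain in force, and no step size exceeds $s$.

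Let $E$ be the set of $a$th points of the paths in $\Gamma_k$. It is convex and compact, $0\in E\subset S_a$, and
$$S_k\subset E+NsB\subset N(E+sB).$$
By (R2), $w_p(E+sB)\ge r_p/(\beta^2A_h)$ for $p\le h$. For $p>h$ this width is at least $s=r_p$. Since $E+sB\subset M_{a+1}$, inequalities (2) and (5) give
$$\frac{\operatorname{vol}(E+sB)}{\operatorname{vol}(M_{a+1})}\ge c\,\beta^{-3n}A_h^{-h}.$$
Put $\theta=A_h^{-n}$. As $1\le h\le n-1$, Lemma 2 shows that $E+sB$ contains a translate of $\theta(S_a-S_a)$. The center of this translate lies within distance $s$ of some $z\in E$. Therefore
$$z+\theta(S_a-S_a)\subset E+2sB.$$

Fix $\zeta\in\Gamma_a$ ending at $z$. For any $\alpha\in\Gamma_a$, the path $(1-\theta)\zeta+\theta\alpha$ belongs to $\Gamma_a$ and ends within distance $2s$ of the $a$th point of some path in $\Gamma_k$. Append the last $k-a$ points of that path. The result satisfies all constraints of $\Gamma_k$, except that step $a+1$ may have length up to $3s$. After division by 3 it belongs to $\Gamma_k$. □

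**LEMMA 4**
In a regular history of length $k$, let $0\le j<k$ and suppose that $e_l\ge e_{j+1}$ for $j<l\le k+1$. Then $v_{j,k}\le G^{n^3}$.

PROOF:
For $j=0$ this follows from (R1). Otherwise let $i=e_{j+1}\ge2$. For $h=1,\dots,i$ let $a_h+1$ be the last generation up to $j+1$ whose level is at most $h$, and put $a_{i+1}=k$. Then $0=a_1\le\dots\le a_i=j$. The blocks $I_h=\{a_h+1,\dots,a_{h+1}\}$ partition $\{1,\dots,k\}$. Empty blocks are omitted from now on.

Let $h<i$. Generations $a_h+2,\dots,j+1$ have levels greater than $h$. Hence $I_h$ has at most $N_h$ elements by Lemma 1. Also, generation $a_{h+1}+1$ has level exactly $h+1$, and no later index up to $e_{k+1}$ is smaller. So Lemma 3 applies with $a=a_{h+1}$.

Choose any $x_h\in S_{a_h}$ and a path leading to it, and apply Lemma 3 to the paths of $\Gamma_{a_{h+1}}$ that begin in this way. This yields a compact convex set $F_h\subset\Gamma_k$ with two properties. Its coordinates before $I_h$ are constant, and its projection onto the coordinates in $I_h$ is a translate of
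$$\tfrac13A_h^{-n}\,\Gamma_{a_h,a_{h+1}}(x_h).$$
For $h=i$ such a set exists without the factor $\frac13A_h^{-n}$: fix the first $j$ points of the path.

The set $\Gamma_k$ is convex and contains the origin, so it contains $\frac1n\sum_hF_h$. The volume of $\sum_hF_h$ is at least the product of the volumes of the projections just described. To see this, note that $\sum_{h'>h}F_{h'}$ is constant on $I_h$ and on all earlier blocks. Consequently, over each point of a translate of the projection of $F_h$, the fiber of $\sum_{h'\ge h}F_{h'}$ contains a translate of $\sum_{h'>h}F_{h'}$. Fubini's theorem and downward induction on $h$ give the claim.

Block $h<i$ has dimension at most $nN_h$, and $(A_h^{-n})^{nN_h}=G^{-n^2}$. Taking suprema over the $x_h$ and using (4), one obtains
$$v_{0,k}\;\ge\;(3n)^{-nk}\,G^{-n^2(n-1)}\prod_hv_{a_h,a_{h+1}}\;\ge\;G^{-1-n^2(n-1)}\,v_{0,j}\,v_{j,k}.$$
Now (R1) implies $v_{j,k}\le G^{n^3-n^2+3}\le G^{n^3}$. □

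Two consequences are needed. No family can grow too much, and the measuring rule always finds a width that has collapsed.

**LEMMA 5**
(a) In an admissible history of length $k$, $\;v_{j,k}\le(mG^{n^3})^n$ for $0\le j\le k$.
(b) The next index of a regular history is at most $n$.

PROOF:
(a) Let $j<k$, and let $k'>j$ be the first time at which $k'=k$ or $e_{k'+1}<e_{j+1}$. Then $v_{j,k'-1}\le G^{n^3}$. This is trivial if $k'-1=j$, and otherwise it follows from Lemma 4 applied to the first $k'-1$ generations. By (4), $v_{j,k'}\le mG^{n^3}$. If $k'<k$, repeat the argument from $k'$. The starting level decreases each time, so at most $n$ such factors occur.

(b) Suppose that $e_{k+1}=n+1$, and write $\sigma=\sigma_k$. Lemma 4 gives $v_{k-1,k}\le G^{n^3}$. On the other hand, (R2), (5), and (2) give
$$\operatorname{vol}(S_k)/\operatorname{vol}(M_k)\ge c\,(\beta^2G)^{-n}\ge6^nG^{-n-1}.$$
The function $x\mapsto\operatorname{vol}(S_k\cap(x+\sigma B))$ has integral $\operatorname{vol}(S_k)\operatorname{vol}(\sigma B)$, and it vanishes outside $S_{k-1}+2\sigma B\subset2M_k$. So it is at least $3^nG^{-n-1}\operatorname{vol}(\sigma B)$ at some $x$ within distance $2\sigma$ of a point $x'\in S_{k-1}$. Since $x'/3\in S_{k-1}$ and
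$$\tfrac13\,\big(S_k\cap(x+\sigma B)\big)\subset\Gamma_{k-1,k}(x'/3),$$
it follows that $v_{k-1,k}\ge mG^{-n-1}>G^{n^3}$. This is a contradiction. □

## 4 Convergence Rates of the (μ, λ)–EA

A Chernoff bound for trees transfers these estimates to a finite population.

**LEMMA 6**
Consider finitely many $m$–ary trees of depth $k\le N$ whose non-root vertices carry independent labels. Let $Y$ count the leaves with some property that depends only on the root and the labels along the lineage of the leaf. For a vertex $b$, let $Y_b$ count these leaves in the subtree of $b$. Let $u_b$ be the conditional expectation of $Y_b$ given the labels along the lineage of $b$, including its own. If $u_b\le V$ for all non-root vertices, then for every $y>0$
$$\tfrac12\mathsf E[Y]-y\;\le\;Y\;\le\;2\,\mathsf E[Y]+y$$
with probability at least $1-2\exp(-y/(8NV))$.

PROOF:
Let $\theta=1/(8NV)$, $s=\pm\theta$, and $a_j=s+4(k-j)\theta^2V$, so that $|a_j-s|\le\theta/2$. The claim is that, for a vertex $b$ of depth $j$, the conditional expectation of $\exp(sY_b)$ is at most $\exp(a_ju_b)$. This is clear for leaves. For a child $b'$ of $b$ one has $|a_{j+1}u_{b'}|\le1$, and so
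$$\exp(a_{j+1}u_{b'})\le1+a_{j+1}u_{b'}+a_{j+1}^2u_{b'}^2\le1+a_ju_{b'}.$$
Averaging over the label of $b'$ and multiplying over the children proves the claim by induction.

The trees are independent. Hence $\mathsf E[e^{\theta Y}]\le e^{3\theta\mathsf E[Y]/2}$ and $\mathsf E[e^{-\theta Y}]\le e^{-\theta\mathsf E[Y]/2}$. Markov's inequality completes the proof. □

**THEOREM 1**
Let $f$ be $(K,Q)$–strongly convex with $Q\ge Q_0(n)$, and let the parameters be those of section 2. If all parents lie in $\rho B$, then a stage with radius $\rho$ under the measuring rule ends with all parents in $\rho A_1^{-1/2}B$, with probability at least $1-\exp(-\Lambda^2/(4n))$.

PROOF:
Let $t_*=L\rho^2Q^{-3/2}/2$. By (1) and (3),
$$\rho\,Q^{-3/4}B\;\subset\;\{f\le t_*\}\;\subset\;\rho\,Q^{-1/4}B\;\subset\;(\rho/A_1)B. \tag{6}$$
Only histories with thresholds in the grid $\{2^jt_*:j=0,1,\dots,\lfloor3\Lambda\rfloor\}$ are considered. There are at most $N(4n\Lambda)^N\le G$ of them.

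Attach to each initial parent an $m$–ary tree of depth $N$ with independent standard normal labels. The EA is run on this forest. The offspring of a vertex are its children, and their labels are their mutation vectors.

*Step 1: counts for a fixed history.* Fix an admissible history of length $k$. Its step sizes assign positions $X_0,\dots,X_k$ to every lineage of depth $k$. Let $z_0,\dots,z_n$ span a simplex $\Delta$ of maximal volume in $S_k$, and put $\eta=1/(2n+4)$. Define $n+3$ counts of lineages:

- $Y^+$ counts those whose labels all have norm at most $\Lambda$ and for which $f(X_l)\le2t_l$ for $l=1,\dots,k$;
- $Y^-$ counts those with $(X_1,\dots,X_k)\in\Gamma_k$;
- $Y^{(p)}$, for $p=0,\dots,n$, counts those of $Y^-$ with $X_k\in(1-\eta)z_p+\eta S_k$.

Since $\|X_0\|\le\rho=\sigma_1$, a lineage counted by $Y^-$ has labels of norm at most 2. It is therefore counted by $Y^+$ as well. Since $f(x/\beta)\le f(x)/\beta$, a lineage counted by $Y^+$ satisfies
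$$(X_1,\dots,X_k)/\beta\in\Gamma_k. \tag{7}$$
The density of $\sigma U$ is at most $1/\operatorname{vol}(\sigma B)$ everywhere and at least $c/\operatorname{vol}(\sigma B)$ on $2\sigma B$. Therefore
$$\mathsf E[Y^+]\le\mu\,\beta^{nk}v_{0,k},\qquad \mathsf E[Y^-]\ge\mathsf E[Y^{(p)}]\ge\mu\,c^k\,v_{0,k}. \tag{8}$$
The last inequality uses the paths $(1-\eta)\zeta+\eta\,\Gamma_k$, where $\zeta\in\Gamma_k$ ends at $z_p$.

By (7), a vertex of depth $j\ge1$ can have a counted descendant only if $X_j/\beta\in S_j$. All its counted continuations then lie in $\beta\,\Gamma_{j,k}(X_j/\beta)$. By Lemma 5(a), their expected number is at most
$$\beta^{nk}v_{j,k}\le G\,(2G^{3n^3})^n\le G^{3n^4+2}=:V.$$
Apply Lemma 6 with $y=\mu/G^3$, for which $y/(8NV)\ge G$. With probability at least $1-2(n+3)Ge^{-G}$, every count $Y$ of every admissible history satisfies
$$\tfrac12\mathsf E[Y]-\mu/G^3\;\le\;Y\;\le\;2\,\mathsf E[Y]+\mu/G^3. \tag{9}$$

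The EA uses at most $N\lambda\le\Lambda Q^{3n^4}$ labels. Given the earlier generations, each of them exceeds $\Lambda$ in norm with probability at most $2n\exp(-\Lambda^2/(2n))$. So with probability at least $1-\exp(-\Lambda^2/(4n))$, all inequalities (9) hold and no label used by the EA exceeds $\Lambda$ in norm. Assume this from now on.

*Step 2: the actual run is regular.* Let $P_k$ be the parent population after generation $k$, and let $T_k$ be its worst objective function value. Then $P_k\subset(1+N\Lambda)\rho B$, and so $T_k\le Q^2t_*$. If $T_k\le t_*$, then $P_k\subset(\rho/A_1)B$ by (6). In that case the rule chooses the index 1 and the stage ends as claimed. Otherwise let $t_k$ be the grid point with $t_k<T_k\le2t_k$.

It is now shown by induction that the actual levels and these thresholds form a regular history, whose next index is the one chosen by the rule. By the induction hypothesis, the history of length $k$ is admissible. An offspring of generation $l$ with value at most $t_l<T_l$ is always selected. Hence $P_k$ contains every vertex counted by $Y^-$. Also, every member of $P_k$ is counted by $Y^+$. Thus $Y^-\le\mu\le Y^+$, and (8) and (9) give
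$$1/G\le\beta^{-nk}/4\le v_{0,k}\le4c^{-k}\le G.$$
This is (R1). It follows in turn that $Y^{(p)}\ge\mu/G^2-\mu/G^3>0$. So $P_k$ contains a point $x_p\in(1-\eta)z_p+\eta S_k$ for each $p$.

By the maximality of $\Delta$, the barycentric coordinates of every point of $S_k$ lie in $[-1,1]$. In particular $\operatorname{vol}(\Delta)\ge c\operatorname{vol}(S_k)$. The coordinates of $x_0,\dots,x_n$ form a matrix $(1-\eta)I+\eta R$ with $\|R\|\le n+1$, whose singular values are at least $1/2$. These points therefore span a simplex in $S_k$ of volume at least $2^{-n-1}\operatorname{vol}(\Delta)$. By Lemma 2, the convex hull of $P_k$ contains a translate of $S_k/\beta$. By (7), $P_k\subset\beta S_k$. Hence
$$w_p(S_k)/\beta\;\le\;w_p(P_k)\;\le\;\beta\,w_p(S_k)\qquad(p=1,\dots,n). \tag{10}$$
Now (R2) and (R3) follow from the definition of the measuring rule, and the induction is complete.

*Step 3: the end of the stage.* By Lemma 5(b), the index $i$ chosen after generation $k$ is at most $n$. Constant paths and (6) show that $S_k\supset\rho Q^{-3/4}B$. By (10),
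$$r_i/A_i\ge w_i(P_k)\ge\rho\,Q^{-3/4}/\beta>\rho/Q.$$
So the stage can stop only with $i=1$, and by Lemma 1 it does stop. At that time $w_1(S_k)\le\beta\rho/A_1$. Since $0\in S_k$,
$$P_k\subset\beta S_k\subset(2\beta^2\rho/A_1)\,B\subset\rho A_1^{-1/2}B. \qquad\square$$

It remains to join the stages. The following facts hold under both rules. A cycle has at most
$$H=JN=6D^{2^n-1}\le3D^{2^n}\le3\Lambda$$
generations. By (1) and induction, the parents lie in $\rho_jB$ at the start of cycle $j$ and in $(1+W_j)\rho_jB$ throughout that cycle. Generation $k\ge1$ belongs to a cycle $j\ge k/H-1$, and then
$$Z_k\le L\,(1+W_j)^2\rho_j^2/2. \tag{11}$$
Call cycle $j$ *successful* if it ends with all parents in $Q^{-3}\rho_jB$. In this case $\rho_{j+1}\le g_{j+1}\le Q^{-2}\rho_j$ by (1).

Draw mutation vectors for $H$ generations in every cycle, whether or not all of them are used. Then $W_j\le\overline W_j$, where the $\overline W_j$ are the corresponding sums over $H$ generations. These are identically distributed, and each is independent of the earlier cycles. The largest of $\lambda$ norms $\|U\|$ has fourth moment at most $\Lambda^4+\lambda\,\mathsf E[\|U\|^4;\|U\|>\Lambda]\le2\Lambda^4$. Hence
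$$\mathsf E[(1+\overline W_j)^4]^{1/4}\le7\Lambda^2. \tag{12}$$

**THEOREM 2**
Let $n\ge2$, $Q\ge Q_0(n)$, and let $D\ge2$ be an integer with $D^{2^n}\le\log Q$. Put $\delta=D^{-2^n}$. On every $(K,Q)$–strongly convex function, the $(\mu,\lambda)$–EA of section 2 with $\lambda\le Q^{6n^4/D}$ and the measuring rule satisfies
$$\mathsf E[Z_k]\le Q^{6-\delta k}\,F_0\qquad(k\ge0),$$
where $F_0$ is the largest error in the initial population. It converges in mean and with probability 1, with rate at most $Q^{-\delta}\le1/e$. The choice $D=\lfloor(\log Q)^{2^{-n}}\rfloor$ gives
$$\lambda\le\exp\!\big(12\,n^4(\log Q)^{1-2^{-n}}\big)=Q^{o(1)}.$$

PROOF:
Since $A_1^{J/2}=Q^3$, Theorem 1 shows that a cycle fails with conditional probability at most $J\exp(-\Lambda^2/(4n))$. By (12) and the Cauchy–Schwarz inequality,
$$\mathsf E[\rho_{j+1}^2\mid\text{cycles before }j]\le\Big(Q^{-4}+49\Lambda^4\sqrt J\,e^{-\Lambda^2/(8n)}\Big)\rho_j^2\le Q^{-3}\rho_j^2 .$$
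By (1), $L\rho_0^2/2\le Q^2F_0$. Summing (11) over $j\ge k/H-1$ and using $3/H\ge\delta$ gives
$$\mathsf E[Z_k]\le Q^2F_0\cdot49\Lambda^4\cdot2\,Q^{3-3k/H}\le Q^{6-\delta k}F_0 .$$
For $0<q<Q^\delta$ the series $\sum_kq^kZ_k$ has finite expectation. Its terms therefore tend to zero in mean and with probability 1. □

The widths enter the measuring rule only through one index per generation. For fixed $D$ the number of these indices in a cycle is bounded independently of $Q$, so they can be guessed.

**THEOREM 3**
For every $n\ge2$ and $\epsilon>0$ there are $D$, $\delta>0$, and $Q_1$ with the following property. If $Q\ge Q_1$, then the $(\mu,\lambda)$–EA of section 2 with the guessing rule has $\lambda\le Q^\epsilon$, and on every $(K,Q)$–strongly convex function it converges with probability 1 with rate at most $Q^{-\delta}$.

PROOF:
Fix an integer $D\ge\max\{2,6n^4/\epsilon\}$, so that $H$ does not depend on $Q$. From the same state and with the same mutation vectors, run one cycle under each rule. The measuring rule produces at most $H$ indices, and the index $n+1$ may be read as 1 because both stop the stage. The independent guesses reproduce this sequence with probability at least $n^{-H}$, and then the two cycles coincide. By Theorem 1, a cycle under the guessing rule is therefore successful with conditional probability at least $p=n^{-H}/2$.

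In every cycle,
$$\log\rho_{j+1}-\log\rho_j\le\log(1+\overline W_j)-2\Lambda\cdot1\{\text{cycle $j$ is successful}\}.$$
Apply the strong law of large numbers to the first term, and its version for bounded martingale differences to the second. With (12), this gives
$$\limsup_{j\to\infty}\frac{\log\rho_j}{j}\le\log(7\Lambda^2)-2p\Lambda\le-p\Lambda$$
with probability 1, provided that $Q$ is large enough. Also $\log(1+\overline W_j)/j\to0$ with probability 1. Now (11) yields $\limsup_k(\log Z_k)/k\le-2p\Lambda/H$, which is the claim with $\delta=n^{-H}/H$. □

## 5 Lower Bounds for Other Selection Schemes

The $(\mu/\mu,\lambda)$–EA mutates a single point $\lambda$ times and moves to the mean of the best $\mu$ offspring. Here $Z_k$ is the value of $f$ at this mean, and $\mu=1$ gives the $(1,\lambda)$–EA. The elitist $(\mu+\lambda)$–EA keeps the best $\mu$ among parents and offspring. Mutations are independent, isotropic, and Gaussian as before. The step size of each generation may depend arbitrarily on $f$ and on the past.

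**THEOREM 4**
Let $f(z,y)=(L\|z\|^2+K\|y\|^2)/2$ with $z\in\mathbb R^d$ and $y\in\mathbb R^{n-d}$. The following statements hold for every step size rule.

(a) Let $n\ge3$ and $d=n-1$. The $(\mu/\mu,\lambda)$–EA started at $(z_0,y_0)$ satisfies
$$\mathsf E[Z_k]\ge\tfrac12Ky_0^2\,\max\{0,\,1-C(\lambda/\mu)^{2/d}/Q\}^{2k}.$$

(b) Let $n\ge5$ and $d=n-3$. The $(1,\lambda)$–EA started with $y_0\neq0$ does not converge in probability with any rate below $1-C\lambda^{2/d}/Q$.

(c) Let $n\ge2$ and $d=n-1$. The $(\mu+\lambda)$–EA started with all parents at $(0,1)$ satisfies, for every $\mu$,
$$\mathsf P\{Z_k\le Z_0/2\}\le C\,k\,\lambda^{1/d}/\sqrt Q.$$

PROOF:
For (a) and (b), consider one generation from the point $(z,y)$, and rescale so that $\sigma=1$. An offspring $(z+\omega,\,y+\xi)$ is ranked by the score $\|z+\omega\|^2+\|y+\xi\|^2/Q$. Since $d\ge2$, the distribution function $\Phi$ of $\|z+\omega\|^2$ satisfies
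$$\Phi'\le C\,\Phi^{1-2/d}.$$
For $z=0$ this holds because the density is a multiple of $s^{d/2-1}e^{-s/2}$, while $\Phi(s)\ge c\,s^{d/2}e^{-s/2}$. A noncentral $\chi^2_d$ variable is a central one plus an independent nonnegative variable, so the general case follows from Jensen's inequality.

The case $\mu=\lambda$ involves no selection and is covered below by taking $\pi\equiv1$. Otherwise let $T$ be the $\mu$th smallest score among the other $\lambda-1$ offspring, and put $\pi(v)=\Phi(T-\|v\|^2/Q)$. This is the probability that the given offspring is selected, conditional on $T$ and on $y+\xi=v$. Hence $\mathsf E[\pi(y+\xi)]=\mu/\lambda$, and for $\|v\|\le\|\tilde v\|$
$$0\le\pi(v)-\pi(\tilde v)\le\frac CQ\,\big(\|\tilde v\|^2-\|v\|^2\big)\,\pi(v)^{1-2/d}. \tag{13}$$
Let $y^+$ denote the $y$–part of the new point.

(a) By symmetry assume $y\ge0$. Inequality (13) and Hölder's inequality give
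$$y-\mathsf E[y^+]=\frac\lambda\mu\,\mathsf E\big[\xi\,(\pi(y-\xi)-\pi(y+\xi));\,\xi>0\big]\le\frac{C\lambda y}{\mu Q}\,\mathsf E\big[\xi^2\,\pi(y-\xi)^{1-2/d}\big]\le\frac{Cy}{Q}\Big(\frac\lambda\mu\Big)^{2/d}.$$
Since $\mathsf E[(y^+)^2]\ge(\mathsf E[y^+])^2$, the claim follows by iteration.

(b) Let $\varphi(v)=\|v\|^{-1/d}$, and let $v=y+\xi$ and $\tilde v=y+\tilde\xi$ be independent copies, both independent of $T$. The function $1/\|v\|$ is superharmonic in $\mathbb R^3$. Thus $\mathsf E[\varphi(v)^d]\le\varphi(y)^d$, and so $\mathsf E[\varphi(v)]\le\varphi(y)$. Moreover
$$\mathsf E[\varphi(y^+)]-\mathsf E[\varphi(v)]=\lambda\,\mathsf E\big[(\varphi(v)-\varphi(\tilde v))(\pi(v)-\pi(\tilde v));\ \|v\|<\|\tilde v\|\big].$$
For $a=\|v\|<b=\|\tilde v\|$ one has $\varphi(v)-\varphi(\tilde v)\le\varphi(v)(b-a)/b$ and $b^2-a^2\le2b(b-a)$. By (13) and Hölder's inequality with exponents $d$, $d$, and $d/(d-2)$, the difference of the expectations is at most
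$$\frac{C\lambda}{Q}\,\mathsf E\big[\varphi(v)\,\|\xi-\tilde\xi\|^2\,\pi(v)^{1-2/d}\big]\le\kappa\,\varphi(y),\qquad\kappa=C\lambda^{2/d}/Q.$$
Hence $\mathsf E[\varphi(y_k)]\le(1+\kappa)^k\varphi(y_0)$, and Markov's inequality gives
$$\mathsf P\{q^k\|y_k\|^2\le\|y_0\|^2\}\le(1+\kappa)^k\,q^{-k/(2d)}.$$
If $q^kZ_k\to0$ in probability, the left side tends to 1. This forces $1/q\ge(1+\kappa)^{-2d}\ge1-2d\kappa$.

(c) The worst value in the population never increases, so every parent has $\|z\|\le Q^{-1/2}$. An offspring with step size $\sigma$ meets this condition with probability at most $(\sigma\sqrt Q)^{-d}$, independently of its displacement $\sigma\xi$ in the coordinate $y$. Let $R=\sigma|\xi|$ if it meets the condition, and $R=0$ otherwise. Then $\mathsf E[R^d]\le CQ^{-d/2}$ for every $\sigma$. The largest $R$ in a generation therefore has expectation at most $C\lambda^{1/d}/\sqrt Q$. Halving the error requires these maxima to add up to at least $1-2^{-1/2}$, and Markov's inequality completes the proof. □

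For comparison, let $n\ge3$ and $\lambda\le Q^\epsilon$ with $\epsilon<(n-1)/2$. Starting from $(0,1)$, the algorithms in (a) and (c) need a number of generations that grows like a power of $Q$ to halve the error. By Theorem 2 with fixed $D$, the $(\mu,\lambda)$–EA divides the expected error by $Q$ within a number of generations that does not depend on $Q$.

## 6 Conclusions

On strongly convex functions the $(\mu,\lambda)$–EA can do far more than $\mu$ independent runs with a single parent. In fixed dimension, and with suitable common step sizes, a population of size $Q^{o(1)}$ makes its convergence rate independent of the condition number. The method relies on deteriorations of the objective function value, and on families that stay separate until those deteriorations are repaired. Theorem 4 shows that neither feature can be dropped.

The results describe what mutation and truncation selection are capable of. They do not provide a practical optimizer. The condition $D^{2^n}\le\log Q$ puts the gain beyond realistic values of $Q$, the selection ratio $\lambda/\mu$ grows with $Q$, and methods that learn a metric are much cheaper. Both step size rules use $K$, $Q$, and gradient lengths, and nothing is claimed about self-adaptation. It is not settled here whether a population of size polylogarithmic in $Q$ suffices for the $(\mu,\lambda)$–EA, or how much of the gain remains when the step size must decrease monotonically.

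## References

Aldous, D. and U. Vazirani (1994). "Go with the winners" algorithms. In *Proceedings of the 35th Annual Symposium on Foundations of Computer Science*, pp. 492–501.

Arnold, D. V. and H.-G. Beyer (2003). On the benefits of populations for noisy optimization. *Evolutionary Computation 11*(2), 111–127.

Dang, D.-C., A. Eremeev, and P. K. Lehre (2021). Escaping local optima with non-elitist evolutionary algorithms. In *Proceedings of the 35th AAAI Conference on Artificial Intelligence*.

Gissler, A. (2026). Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263.

Hansen, N. and A. Ostermeier (2001). Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation 9*(2), 159–195.

He, X. (2026). On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization. arXiv:2612.24510.

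Jägersküpper, J. (2006). How the (1+1) ES using isotropic mutations minimizes positive definite quadratic forms. *Theoretical Computer Science 361*(1), 38–56.

Jägersküpper, J. and C. Witt (2005). Rigorous runtime analysis of a (μ+1) ES for the sphere function. In *Proceedings of the Genetic and Evolutionary Computation Conference*, pp. 849–856.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pp. 187–204. New York: Interscience.

Kelner, J., A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan (2022). Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. In *Proceedings of the 35th Conference on Learning Theory*. arXiv:2111.03137.

Lengler, J. and R. R. Ravi (2026). Runtime analysis of the (μ+1)-ES in a homogenous progress model. arXiv:2606.13323.

Morinaga, D., K. Fukuchi, J. Sakuma, and Y. Akimoto (2024). Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions. *IEEE Transactions on Evolutionary Computation 28*(2). arXiv:2209.12467.

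Oyman, A. I., H.-G. Beyer, and H.-P. Schwefel (1998). Where elitists start limping: Evolution strategies at ridge functions. In *Parallel Problem Solving from Nature V*, pp. 34–43. Berlin: Springer.

Rechenberg, I. (1994). *Evolutionsstrategie '94*. Stuttgart: Frommann–Holzboog.

Rudolph, G. (1997). Convergence rates of evolutionary algorithms for a class of convex objective functions. *Control and Cybernetics 26*(3), 375–390.

Touré, C., A. Auger, and N. Hansen (2023). Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *Journal of Global Optimization 86*. arXiv:2107.08847.
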